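\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xg}{x_\gamma}
\newcommand{\xh}{\hat x_\gamma}
\newcommand{\nr}[1]{\|#1\|_{[r]}}

\title{A Streaming Sketch for Ridge Regression\\ with Optimal Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-pass sketch for ridge regression with $d$ features that improves the prediction error bound of Shi and Phillips by a factor $\sqrt d$. Under their condition for relative coefficient error $\eps$ with $\ell$ sketch rows, it uses $O(d\ell+d\log^2 d)$ words. It keeps their coefficient bound for every outcome of its random bits, and its root-mean-square error on each fixed test point is $\eps/\sqrt d$ in place of $\eps$. With a large regularizer, prediction error $\eta\le 1/\sqrt d$ then costs $O(\sqrt d/\eta+d\log^2d)$ words, while we show that deterministic algorithms need $\Omega(\min\{d/\eta,d^2\})$ bits. A linear variant works under a weaker condition on the spectrum. We prove that its space is optimal for every given bound on the spectrum, up to the word size and the additive $d\log^2 d$.
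\end{abstract}

\section{\uppercase{Introduction}}

Ridge regression~\citep{HK70} fits a linear model to examples $(a_i,b_i)\in\R^d\times\R$, $i=1,\dots,n$. Write $A\in\R^{n\times d}$ for the matrix with rows $a_i^\top$, $b$ for the vector of labels, and $K=A^\top A$. For a regularizer $\gamma>0$, the minimizer of $\|Ax-b\|^2+\gamma\|x\|^2$ is
\[
\xg=M^{-1}c,\qquad\text{where } M=K+\gamma I,\quad c=A^\top b .
\]
We assume that $n\ge d$ and that the examples are read once, in an arbitrary order. Keeping $K$ takes $d^2$ words, and the aim is to compute a good estimate $\xh$ from much less.

The fitted model is used through its predictions $\langle a',\xg\rangle$ at new points $a'$. We therefore consider two measures, the \emph{coefficient error} and the \emph{prediction error}:
\[
\frac{\|\xh-\xg\|}{\|\xg\|}\qquad\text{and}\qquad\frac{|\langle a',\xh-\xg\rangle|}{\|a'\|\,\|\xg\|}.
\]
The second is at most the first. It would be about $\sqrt d$ times smaller if the error pointed in a random direction. We show that a streaming sketch can obtain this factor at almost no cost.

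\subsection{Previous Sketches}

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$, and let $A_k$ be its best rank-$k$ approximation. \citet{SP21} replace $K$ by a Frequent Directions (FD) sketch with $\ell$ rows, using $O(d\ell)$ words and $O(nd\ell)$ time. Their main result (Theorem~4 there) shows that if
\begin{equation}\label{eq:cond}
\ell\ \ge\ k+\frac{\|A-A_k\|_F^2}{\gamma\eps},
\end{equation}
then both errors are at most $\eps$, and $\|A'(\xh-\xg)\|\le\eps\|A'\|_2\|\xg\|$ for every test matrix $A'$. It also bounds the statistical bias and variance, by factors that grow with $\kappa=\|A\|_2^2/\gamma$. Robust FD~\citep{Luo19} saves a factor two in \eqref{eq:cond}. They give evidence, but no proof, that the coefficient bound is optimal.

\citet{Dic20} studies the bias and variance of the same estimator in the coefficient norm, and lowers its error with additional passes. The iterative method of \citet{KW22} also rereads the data. The sketches of \citet{ACW17} and the coresets of \citet{KW20} approximate the objective value, and \citet{LS26} study debiasing of sketched ridge estimators.

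The closest guarantee to ours is for ordinary least squares. \citet{PSW17} show that a randomized Hadamard sketch has error about $\sqrt d$ times smaller in any fixed direction than in norm, and \citet{SYYZ23} sharpen the sketch size. The goal of this paper comes from their work. Their sketches have more than $d$ rows, however, so they are larger than $K$. We know of no earlier one-pass ridge sketch with such a guarantee in $o(d^2)$ space.

Several ingredients of our algorithm are known. Entrywise sampling is due to \citet{AM07}, and flattening by a randomized Hadamard transform to \citet{AC09}. \citet{Hua18} samples rows from the part of the input that FD discards. \citet{Pag13} estimates entries of a matrix product, and \citet{BT24} estimate bilinear forms, with variance proportional to a squared Frobenius norm over the sketch size. \citet{CCF21} show that independent, asymmetric noise causes little bias in eigenvalues and eigenvectors, and we use asymmetry for the same reason. Our main technical contribution, Lemma~\ref{lem:key}, carries such a variance bound through a matrix inverse with only a constant loss.

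\subsection{Our Results}

We add to FD a random set of entries of $K$, taken in rotated bases. Under the same condition \eqref{eq:cond}, and with $O(d\ell+d\log^2d)$ words, Theorem~\ref{thm:fd} gives
\[
\|\xh-\xg\|\le\eps\|\xg\|\ \text{ always},\qquad
\Ex\,\langle a',\xh-\xg\rangle^2\le\frac{\eps^2}{d}\|a'\|^2\|\xg\|^2\ \text{ for each fixed }a'.
\]
For a test matrix, $\|A'\|_2$ is replaced by $\|A'\|_F/\sqrt d$. The statistical variance is at most $(1+\eps)^2$ times that of ridge regression, whatever the value of $\kappa$. For $\ell\ge\log^2d$, the space and the time per row are those of FD, up to constants.

We then weaken the condition. Define
\begin{equation}\label{eq:dims}
h_i=\min\Big\{1,\frac{\sigma_i^2}{\eps\gamma}\Big\},\qquad D_1=\sum_{i=1}^d h_i,\qquad D_2=\sum_{i=1}^d h_i^2 .
\end{equation}
With the best $k$, condition \eqref{eq:cond} reads $\ell\ge D_1$. Theorem~\ref{thm:lin} obtains our guarantees, with probability $1-1/d$, from $\ell\ge D_2$. Theorem~\ref{thm:lb} shows that $D_2$ is the right parameter: for every bound on the spectrum, prediction error $\eps/\sqrt d$ needs $\Omega(dD_2)$ bits. Theorem~\ref{thm:det} shows that randomness is necessary for the improvement, and that the coefficient bound under \eqref{eq:cond} is optimal, as Shi and Phillips expected.

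As in their paper, upper bounds count real words and arithmetic operations. Lower bounds count bits. The letter $C$ denotes an absolute constant that may change from line to line, and numbered constants are fixed.

\section{\uppercase{Frequent Directions}}

FD~\citep{Lib13,GLPW16} with size $r$ maintains a matrix $B\in\R^{r\times d}$. In step $t$ it stacks $B$ with up to $r$ new rows and lets $\alpha_t$ be the $(r+1)$st squared singular value of the stack. It then lowers each squared singular value by $\alpha_t$, stopping at zero. Let $\alpha=\sum_t\alpha_t$.

The variance of a sample depends on the Frobenius norm, so we measure the error of a sketch by
\[
\nr{Y}=\max\big\{\|Y\|_2,\ \|Y\|_F/\sqrt r\big\}.
\]
This norm satisfies $\nr{Y_1YY_2}\le\|Y_1\|_2\nr{Y}\|Y_2\|_2$. The usual analysis of FD extends to it.

\begin{lem}\label{lem:fd}
FD satisfies $\nr{K-B^\top B}\le\sqrt2\,\alpha$, and $\alpha\le\|A-A_k\|_F^2/(r-k)$ for all $k<r$.
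\end{lem}

\begin{proof}
Step $t$ removes a positive semidefinite matrix of rank at most $2r$, norm $\alpha_t$, and trace at least $r\alpha_t$. The sum of these matrices is $\Delta=K-B^\top B$. Hence $\|\Delta\|_2\le\alpha$, $\|\Delta\|_F\le\sqrt{2r}\,\alpha$, and $\tr\Delta\ge r\alpha$. Since $\Delta\preceq K$, evaluating the trace in an eigenbasis of $K$ gives $\tr\Delta\le k\alpha+\|A-A_k\|_F^2$.
\end{proof}

\subsection{FD and Prediction}

The FD estimate $(B^\top B+\gamma I)^{-1}c$ differs from $\xg$ by a fixed vector, and a test point parallel to that vector sees the whole error. To randomize its direction, we add an unbiased estimate of $\Delta$ to the sketch. This amounts to solving $(M+E)x=c$ for a centered random matrix $E$. When $\|E\|_2<\gamma$, the error is
\[
-M^{-1}E\xg+M^{-1}EM^{-1}E\xg-\cdots .
\]
If $\|E\|_2\approx\eps\gamma$, it is easy to make the first term have relative size $\eps/\sqrt d$ in each direction. The difficulty lies in the others. The norm bound $\eps^j$ for the $j$th term is too weak until $j$ is about $\log d/\log(1/\eps)$, and all terms involve the same $E$. Moreover, for symmetric $E$ the matrix $EM^{-1}E$ is positive semidefinite, so it does not average out. We therefore sample entries independently, do not symmetrize, and analyze the inverse as a whole.

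\section{\uppercase{Algorithms and Analysis}}

We assume that $d=2^L$ for an integer $L\ge1$. This loses nothing, since we can append zero columns to $A$ and drop the extra coordinates of the output. The size parameter $r$ satisfies $L^2\le r\le d/16$. If a theorem asks for a larger $r$, we store $K$ exactly in $O(dr)$ words.

Let $H$ be the orthogonal Walsh--Hadamard matrix, whose entries are $\pm1/\sqrt d$. A \emph{random rotation} is $H$ times a diagonal matrix of independent uniform signs. It takes $O(d)$ words and can be applied in $O(dL)$ time. Algorithm~\ref{alg} works with any covariance sketch that returns an approximation $\hat K$ of $K$ as a product of $d\times O(r)$ and $O(r)\times d$ factors.

\begin{algorithm}[ht]
\caption{Ridge regression with a sampled residual}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $r$, $A$, $b$, $\gamma$
\STATE Draw independent random rotations $U$ and $V$
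\STATE Put each $(i,j)\in[d]^2$ in $\Omega$ independently with probability $p=r/d$
\STATE If $|\Omega|$ exceeds $6dr$, stop drawing and set $\Omega\gets\emptyset$ \label{ln:cap}
\STATE Initialize the covariance sketch, $c\gets0$, and $S_{ij}\gets0$ for $(i,j)\in\Omega$
\FOR{each example $(a_t,b_t)$}
\STATE Update the covariance sketch with $a_t$, and set $c\gets c+b_ta_t$
\STATE $S_{ij}\gets S_{ij}+(Ua_t)_i(Va_t)_j$ for $(i,j)\in\Omega$
\ENDFOR
\STATE Obtain $\hat K$ from the covariance sketch
\STATE $\tilde X_{ij}\gets\big(S_{ij}-(U\hat KV^\top)_{ij}\big)/p$ on $\Omega$, and $\tilde X_{ij}\gets0$ elsewhere \label{ln:X}
\STATE From $\xh=0$, repeat $L+1$ times: $\xh\gets(\hat K+\gamma I)^{-1}\big(c-U^\top\tilde XV\xh\big)$ \label{ln:solve}
\STATE \textbf{return} $\xh$
\end{algorithmic}
\end{algorithm}

Apart from the covariance sketch, the algorithm uses $O(dr)$ words and $O(dr)$ time per row. Line~\ref{ln:X} takes $O(dr^2)$ time, by rotating the factors of $\hat K$. Line~\ref{ln:solve} takes $O(dr^2)$ time by the Woodbury identity. If the inverse does not exist, we return $0$.

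The output is $\xh=Wc$ for a matrix $W$ that does not depend on $b$. We use the notation
\[
\Delta=K-\hat K,\qquad X=U\Delta V^\top,\qquad E=U^\top(\tilde X-X)V,\qquad T=MWM-M .
\]
Then $\tilde X_{ij}=X_{ij}/p$ on $\Omega$, and
\begin{equation}\label{eq:T}
\xh-\xg=M^{-1}T\xg .
\end{equation}
All our guarantees will follow from two bounds on $T$: one on its norm, and one on $y^\top Tz$ for fixed $y$ and $z$.

\paragraph{Coefficient error bound.}
The first bound is a perturbation estimate in the manner of Lemma~1 of \citet{SP21}.

\begin{lem}\label{lem:det}
If $\max\{\|\Delta\|_2,\|\tilde X\|_2\}\le\beta\le\gamma/8$, then
\[
\big\|T+E(I+M^{-1}E)^{-1}\big\|_2\le 2\beta/d\qquad\text{and}\qquad\|T\|_2\le4\beta .
\]
\end{lem}

\begin{proof}
Let $\hat M=M-\Delta$, $F=-\hat M^{-1}U^\top\tilde XV$, and $Y=(I+M^{-1}E)^{-1}$. We have $\|\hat M^{-1}\|_2\le8/(7\gamma)$ and $\|E\|_2\le2\beta$, so $\|F\|_2\le1/7$ and $\|Y\|_2\le4/3$. Since $M\hat M^{-1}=I+\Delta\hat M^{-1}$, also $\|MF\|_2\le8\beta/7$. Line~\ref{ln:solve} gives
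\[
W=\sum_{j=0}^{L}F^j\hat M^{-1}=(I-F^{L+1})(M+E)^{-1}.
\]
As $(M+E)Y=M$, it follows that $T=-EY-MF^{L+1}Y$. The second term has norm at most $\frac87\beta\cdot7^{-L}\cdot\frac43\le2\beta/d$, and the first has norm at most $8\beta/3$.
\end{proof}

\paragraph{Prediction error bound.}
We use three published inequalities.
\begin{itemize}
\item[(I1)] For a fixed matrix $Y$, a vector $g$ of independent uniform signs, and $t\ge0$,
$\Pr[\|Yg\|>\|Y\|_F+t\|Y\|_2]\le e^{-t^2/8}$. This is concentration for convex Lipschitz functions \citep[Theorem~6.10]{BLM13}. Integrating gives $\Ex\|Yg\|^8\le C\|Y\|_F^8$.
\item[(I2)] Let $N\in\R^{m\times m}$ have independent centered entries bounded by $\tau_*$. Suppose the variances sum to at most $\tau^2$ in every row and column. Then $\Pr[\|N\|_2>C\tau+t]\le2m\,e^{-t^2/(C\tau_*^2)}$ for $t\ge0$. This is Corollary~3.12 and Remark~3.13 of \citet{BvH16}, applied to the symmetric dilation of $N$.
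\item[(I3)] Let $f$ be a function of independent variables, and let $f^{(e)}$ be its value after variable $e$ is replaced by an independent copy. Put $\Gamma(f)=\sum_e\Ex'(f^{(e)}-f)^2$, where $\Ex'$ averages over the copies. Then $\operatorname{Var}f\le\Ex\,\Gamma(f)$ and $\Ex(f-\Ex f)^4\le C\,\Ex\,\Gamma(f)^2$ \citep[Proposition~1 and Theorem~2]{BBLM05}.
\end{itemize}

The next lemma is the main step. Changing one entry of the noise changes a prediction by an amount proportional to a product of two coordinates, one from each of two perturbed solutions. So the variance is small if these solutions have small $\ell_4$ norm. Their coordinates are themselves predictions, which lets us bound the $\ell_4$ norm in terms of itself.

\begin{lem}\label{lem:key}
There is an absolute constant $\rho_0\in(0,1/8]$ with the following property. Let $G\in\R^{d\times d}$ be fixed with $\|G\|_2\le1$, and let $0<\rho\le\rho_0$. Let $N\in\R^{d\times d}$ have independent centered entries with variances $\nu_{ij}$, and put $\mu=(d\sum_{ij}\nu_{ij}^4)^{1/4}$. Suppose that all row and column sums of $(\nu_{ij})$ are at most $\rho^2$, and that
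\[
|N_{ij}|\le\rho,\qquad\mu\le\rho,\qquad\Pr[\|N\|_2>\rho]\le d^{-20}.
\]
Let $\chi$ be the indicator of $\|N\|_2\le\rho$. Then for all unit vectors $u,v$,
\[
\Ex\Big[\chi\,\big(u^\top N(I+GN)^{-1}v\big)^2\Big]\le C\big(\rho^2\|u\|_4^2+\mu^2\big)\|v\|_4^2 .
\]
\end{lem}

\begin{proof}
When $\chi=1$ define
\[
\hat v=(I+GN)^{-1}v,\qquad\hat u=(I+G^\top N^\top)^{-1}u,\qquad R=(I+GN)^{-1}G,\qquad f=u^\top N\hat v,
\]
and when $\chi=0$ set all four to zero. Then $\|\hat v\|,\|\hat u\|,\|R\|_2\le2$ and $|f|\le2\rho$. We must bound $\Ex f^2$. Write $\Lambda=(\Ex\|\hat v\|_4^4)^{1/4}$.

\emph{Step 1: changing one entry.} Fix $(i,j)$ and replace $N_{ij}$ by an independent copy $N'_{ij}$. Primes denote the new values, and $t=N'_{ij}-N_{ij}$. Suppose $\chi=\chi'=1$. Since $|tR_{ji}|\le4\rho\le1/2$, the number $\omega=(1+tR_{ji})^{-1}$ has $|\omega|\le2$. We claim that
\begin{equation}\label{eq:one}
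\hat v'-\hat v=-\omega t\,\hat v_j\,Re_i,\qquad f'-f=\omega t\,\hat u_i\hat v_j .
\end{equation}
The first identity is the Sherman--Morrison formula, and it gives $\hat v'_j=\omega\hat v_j$. The second then follows from
\[
N'(I+GN')^{-1}-N(I+GN)^{-1}=(I+NG)^{-1}(N'-N)(I+GN')^{-1}.
\]
If $\chi=\chi'=0$, both differences vanish. The remaining case $\chi\ne\chi'$ has probability at most $2d^{-20}$, and in it $\|\hat v'-\hat v\|\le2$ and $|f'-f|\le2\rho$.

\emph{Step 2: the mean.} The centered variable $N'_{ij}$ is independent of $\hat v$, and $N_{ij}$ is independent of $\hat v'$. Hence
\[
\Ex[N_{ij}\hat v_j]=\tfrac12\,\Ex[t(\hat v_j'-\hat v_j)].
\]
Let $w=\chi\chi'|\hat v_j'-\hat v_j|/|t|$, with $w=0$ if $t=0$. It is unchanged when $N_{ij}$ and $N'_{ij}$ are swapped, and $w\le2|R_{ji}\hat v_j|$ by \eqref{eq:one}. Therefore
\[
\Ex[t^2w]\le2\,\Ex\big[(N_{ij}^2+N_{ij}'^2)w\big]=4\,\Ex[N_{ij}'^2w]\le8\nu_{ij}\,\Ex|R_{ji}\hat v_j|,
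\]
and so $|\Ex[N_{ij}\hat v_j]|\le4\nu_{ij}\Ex|R_{ji}\hat v_j|+4\rho d^{-20}$. By Cauchy--Schwarz,
\[
\sum_j\nu_{ij}|R_{ji}\hat v_j|\le2\Big(\sum_j\nu_{ij}^2\hat v_j^2\Big)^{1/2}
\qquad\text{and}\qquad
\sum_{ij}\nu_{ij}^2\hat v_j^2\le\mu^2\|\hat v\|_4^2 .
\]
Summing over $j$, taking the Euclidean norm over $i$, and using Jensen's inequality, we get
\begin{equation}\label{eq:mean}
\|\Ex[N\hat v]\|\le8\mu\Lambda+4\rho d^{-18}.
\end{equation}

\emph{Step 3: the $\ell_4$ norm.} Put $P_{ij}=\chi\,\Ex't^2=\chi(N_{ij}^2+\nu_{ij})$, and let $\circ2$ denote entrywise squaring. The row and column sums of $P$ are at most $2\rho^2$, and those of $R^{\circ2}$ are at most $4$. Both matrices are nonnegative, so $\|P\|_2\le2\rho^2$ and $\|R^{\circ2}\|_2\le4$. Let $\zeta=\sum_{ij}\Pr[\chi'\ne\chi\mid N]$, where term $(i,j)$ refers to resampling entry $(i,j)$. Then $\zeta\le d^2$ and $\Ex\zeta\le2d^{-18}$, so $\Ex\zeta^2\le2d^{-16}$. By Step~1, for each coordinate $k$,
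\[
\Gamma(\hat v_k)\le4\,\big(R^{\circ2}P\,\hat v^{\circ2}\big)_k+4\zeta .
\]
Since $\|\hat v^{\circ2}\|=\|\hat v\|_4^2$, this gives $(\sum_k\Gamma(\hat v_k)^2)^{1/2}\le32\rho^2\|\hat v\|_4^2+4\sqrt d\,\zeta$. Summing (I3) over $k$ yields
\[
\Ex\|\hat v-\Ex\hat v\|_4^4\le C(\rho^4\Lambda^4+d^{-15}).
\]
Also $\hat v=\chi v-GN\hat v$, so $\|\Ex\hat v\|_4\le\|v\|_4+\|\Ex[N\hat v]\|$. With \eqref{eq:mean} and $\mu\le\rho$, the triangle inequality gives
\[
\Lambda\le\|v\|_4+C\rho\Lambda+Cd^{-3}.
\]
Choose $\rho_0$ so that $C\rho_0\le1/2$ in this inequality. Every unit vector has $\ell_4$ norm at least $d^{-1/4}$, and therefore $\Lambda\le C\|v\|_4$. The pair $G^\top,N^\top$ satisfies the same hypotheses, so also $(\Ex\|\hat u\|_4^4)^{1/4}\le C\|u\|_4$.

\emph{Step 4: the variance.} By Step~1,
\[
\Gamma(f)\le4(\hat u^{\circ2})^\top P\,\hat v^{\circ2}+4\rho^2\zeta\le8\rho^2\|\hat u\|_4^2\|\hat v\|_4^2+4\rho^2\zeta .
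\]
Then (I3), Cauchy--Schwarz and Step~3 give $\operatorname{Var}f\le C\rho^2\|u\|_4^2\|v\|_4^2+8\rho^2d^{-18}$. By \eqref{eq:mean}, $(\Ex f)^2\le C\mu^2\|v\|_4^2+C\rho^2d^{-36}$. Adding the two bounds proves the lemma, since $\|u\|_4^2\|v\|_4^2\ge1/d$.
\end{proof}

The rotations supply the hypotheses of Lemma~\ref{lem:key}, and they make both $\ell_4$ norms small.

\begin{lem}\label{lem:general}
There is an absolute constant $C_1\ge1$ with the following property. Let $\hat K$ be fixed independently of $U,V,\Omega$, with $\nr{\Delta}\le\delta\le\gamma/C_1$. Then there is an event $\cG_0$, of probability at least $1-1/(2d)$ and not depending on $b$, on which $\|\tilde X\|_2\le C_1\delta$ and $\|T\|_2\le C_1\delta$. Moreover, for all unit vectors $y,z$,
\[
\Ex\big[\mathbf 1_{\cG_0}(y^\top Tz)^2\big]\le C_1^2\delta^2/d .
\]
\end{lem}

\begin{proof}
If $\delta=0$ then $\tilde X=T=0$, so assume $\delta>0$. Each of $\sqrt d\,U^\top e_i$ and $\sqrt d\,V^\top e_j$ is a uniform sign vector. Column $j$ of $X$ has norm $\|\Delta V^\top e_j\|$, row $i$ has norm $\|\Delta^\top U^\top e_i\|$, and $X_{ij}=\langle U^\top e_i,\Delta V^\top e_j\rangle$. Apply (I1) with $t=C\sqrt L$ to each row and column, and then, given $V$, to each entry. By a union bound, with probability at least $1-d^{-6}$,
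\begin{equation}\label{eq:flat}
\|Xe_j\|,\ \|X^\top e_i\|\le C\delta\sqrt{r/d}\qquad\text{and}\qquad|X_{ij}|\le C\delta\sqrt{rL}/d\qquad\text{for all }i,j.
\end{equation}
Two applications of the moment bound in (I1) also give $\Ex X_{ij}^8\le C(\delta^2r/d^2)^4$.

Let $\xi_{ij}$ be the independent indicators that define $\Omega$ before the cap in Line~\ref{ln:cap}. Put
\[
N_{ij}=X_{ij}(\xi_{ij}/p-1)/\gamma,\qquad G=\gamma VM^{-1}U^\top,\qquad u=Uy,\qquad v=Vz .
\]
Given $U$ and $V$, the entries of $N$ are independent and centered, with $\nu_{ij}\le X_{ij}^2/(p\gamma^2)$. If \eqref{eq:flat} holds, the row and column sums of $(\nu_{ij})$ are at most $C(\delta/\gamma)^2$. Using $r\ge L^2$, we then also have
\[
|N_{ij}|\le\frac{C\delta}{\gamma\sqrt L},\qquad\nu_{ij}\le\frac{C\delta^2L}{\gamma^2d},\qquad\mu^4\le C\Big(\frac\delta\gamma\Big)^8\frac{L^4}{d}\le C\Big(\frac\delta\gamma\Big)^8 .
\]
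By these bounds and (I2), the hypotheses of Lemma~\ref{lem:key} hold with $\rho=C'\delta/\gamma$ for an absolute constant $C'$. We take $C_1$ large enough that $\rho\le\rho_0$ and $\beta:=(C'+1)\delta\le\gamma/8$.

Let $\cG_0$ be the event that \eqref{eq:flat} holds, $\|N\|_2\le\rho$, and $\sum\xi_{ij}\le6dr$. The last condition fails with probability at most $2^{-6dr}$, by the Chernoff bound. So $\cG_0$ fails with probability at most $3d^{-6}\le1/(2d)$. On $\cG_0$ we have $\tilde X=X+\gamma N$, hence $\|\tilde X\|_2\le\beta$. Lemma~\ref{lem:det} gives $\|T\|_2\le4\beta$ and
\[
|y^\top Tz|\le\gamma\,\big|u^\top N(I+GN)^{-1}v\big|+2\beta/d .
\]
Apply Lemma~\ref{lem:key} for each $U,V$ satisfying \eqref{eq:flat}, and average over $U,V$:
\[
\Ex\big[\mathbf 1_{\cG_0}(y^\top Tz)^2\big]\le C\gamma^2\,\Ex\big[(\rho^2\|u\|_4^2+\mu^2)\|v\|_4^2\big]+C\delta^2/d^2 .
\]
Each coordinate of $u$ or $v$ is a sum of random signs with variance $1/d$, so $\Ex\|u\|_4^4$ and $\Ex\|v\|_4^4$ are at most $3/d$. The bound on $\Ex X_{ij}^8$ gives $\Ex\mu^4\le C\rho^8/d$. By Cauchy--Schwarz the right side is at most $C\delta^2/d$. Increasing $C_1$ completes the proof.
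\end{proof}

\paragraph{Risk bound.}
In the fixed design model, $b=Ax+sg$ for a fixed $x$, a noise level $s$, and a standard Gaussian vector $g$. With the random bits of the algorithm held fixed, the risk $\Ex_g\|A(\hat x-x)\|^2$ of an estimator $\hat x$ is the sum of
\[
\cB^2(\hat x)=\|A(\Ex_g\hat x-x)\|^2\qquad\text{and}\qquad\cV(\hat x)=\Ex_g\|A(\hat x-\Ex_g\hat x)\|^2 .
\]
Let $d_\gamma=\sum_i\sigma_i^2/(\sigma_i^2+\gamma)$. The next lemma converts bounds on $T$ into all of our guarantees.

\begin{lem}\label{lem:conseq}
Let $\cG$ be an event that does not depend on $b$. Suppose that $\|T\|_2\le\eps\gamma$ on $\cG$, and that $\Ex[(y^\top Tz)^2\mid\cG]\le\eps^2\gamma^2/d$ for all unit $y,z$. Then on $\cG$,
\begin{equation}\label{eq:sure}
\begin{gathered}
\|\xh-\xg\|\le\eps\|\xg\|,\qquad\cV(\xh)\le(1+\eps)^2\,\cV(\xg),\\
\cB^2(\xh)\le\big(1+\eps\min\{\kappa,\sqrt\kappa\}\big)^2\,\cB^2(\xg).
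\end{gathered}
\end{equation}
Conditionally on $\cG$, for every fixed $b$ and every fixed $A'\in\R^{m\times d}$,
\begin{equation}\label{eq:avg}
\Ex\|A'(\xh-\xg)\|^2\le\frac{\eps^2}{d}\|A'\|_F^2\|\xg\|^2,\qquad
\Ex\,\cB^2(\xh)\le\Big(1+\eps\sqrt{\kappa d_\gamma/d}\Big)^2\cB^2(\xg).
\end{equation}
\end{lem}

\begin{proof}
The coefficient bound follows from \eqref{eq:T}. Summing the second hypothesis over the rows of a fixed matrix $Y$ gives, for every fixed $z$,
\begin{equation}\label{eq:rows}
\Ex\big[\|YTz\|^2\mid\cG\big]\le\eps^2\gamma^2\|Y\|_F^2\|z\|^2/d .
\end{equation}
The choice $Y=A'M^{-1}$, $z=\xg$ proves the first part of \eqref{eq:avg}.

Now let $J=AM^{-1}$, whose singular values are $\sigma_i/(\sigma_i^2+\gamma)$. Since $W=M^{-1}+M^{-1}TM^{-1}$, we have $\cV(\xh)=s^2\|AM^{-1}A^\top+JTJ^\top\|_F^2$, while $\cV(\xg)=s^2\|AM^{-1}A^\top\|_F^2$. H\"older's inequality for Schatten norms gives
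\[
\|JTJ^\top\|_F\le\|T\|_2\Big(\sum_i\frac{\sigma_i^4}{(\sigma_i^2+\gamma)^4}\Big)^{1/2}\le\eps\Big(\sum_i\frac{\sigma_i^4}{(\sigma_i^2+\gamma)^2}\Big)^{1/2}=\eps\|AM^{-1}A^\top\|_F,
\]
which proves the variance bound.

For the bias, $A(\Ex_g\xh-x)=-\gamma Jx+JTz$ with $z=A^\top Jx$. Here $\gamma\|Jx\|=\cB(\xg)$, so $\|z\|\le\|A\|_2\,\cB(\xg)/\gamma$. The bound in \eqref{eq:sure} follows from $\|A\|_2\|J\|_2\le\min\{\kappa,\sqrt\kappa\}$. The bound in \eqref{eq:avg} follows from Minkowski's inequality, \eqref{eq:rows}, and $\|J\|_F^2\le d_\gamma/\gamma$.
\end{proof}

\subsection{Using Frequent Directions}

Take $\hat K=B^\top B$ from FD with size $r$. FD knows its own error bound $\delta=\sqrt2\,\alpha$, so the algorithm can recognize a bad sample. After Line~\ref{ln:X} we insert the test
\begin{equation}\label{eq:test}
\text{if }\ \tr\big((\tilde X^\top\tilde X)^L\big)>(\sqrt2\,C_1\delta)^{2L},\ \text{ then set }\tilde X\gets0 .
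\end{equation}
When the sample is rejected, the output is the estimate of \citet{SP21}.

\begin{thm}\label{thm:fd}
Let $A\in\R^{n\times d}$, $b\in\R^n$, $\gamma>0$ and $0<\eps\le1$. Suppose that, for some integer $k\ge0$,
\[
\ell\ge k+\frac{\|A-A_k\|_F^2}{\gamma\eps}.
\]
Run Algorithm~\ref{alg} with FD, the test \eqref{eq:test}, and $r=\lceil C(\ell+L^2)\rceil$ for a large enough absolute constant $C$. Then $\|\xh-\xg\|\le\eps\|\xg\|$ for every outcome of the random bits, and for every fixed $a'\in\R^d$,
\[
\Big(\Ex\,\langle a',\xh-\xg\rangle^2\Big)^{1/2}\le\frac{\eps}{\sqrt d}\,\|a'\|\,\|\xg\| .
\]
More generally, \eqref{eq:sure} always holds, and \eqref{eq:avg} holds without conditioning. The space is $O(dr)=O(d\ell+d\log^2d)$ words. The time is $O(ndr)$, plus $O(d^2r\log d)$ once for the test.
\end{thm}

\begin{proof}
We have $r>k$ and $r-k\ge C(\ell-k)$. By Lemma~\ref{lem:fd}, $\nr\Delta\le\delta\le\eps\gamma/(12C_1)$ if $C$ is large enough. Since $d^{1/(2L)}=\sqrt2$,
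\[
\|\tilde X\|_2\le\tr\big((\tilde X^\top\tilde X)^L\big)^{1/(2L)}\le\sqrt2\,\|\tilde X\|_2 .
\]
By the left inequality, $\|\tilde X\|_2\le\sqrt2\,C_1\delta\le\gamma/8$ always holds after the test. Lemma~\ref{lem:det} then gives $\|T\|_2\le\eps\gamma/2$ for every outcome. By the right inequality, the test changes nothing on the event $\cG_0$ of Lemma~\ref{lem:general}. Hence, for unit $y,z$,
\[
\Ex(y^\top Tz)^2\le\frac{C_1^2\delta^2}{d}+\frac1{2d}\cdot\frac{\eps^2\gamma^2}{4}\le\frac{\eps^2\gamma^2}{d}.
\]
So Lemma~\ref{lem:conseq} applies with $\cG$ the whole probability space.

FD takes $O(dr)$ words and $O(ndr)$ time. The trace in \eqref{eq:test} is computed one diagonal entry at a time, by $2L$ products with the sparse matrix $\tilde X$ or its transpose. This takes $O(d)$ extra words and $O(d^2rL)$ time.
\end{proof}

\paragraph{Interpretation of bounds.}
For root-mean-square prediction error $\eta\le1/\sqrt d$, set $\eps=\eta\sqrt d$. The space bound of \citet{SP21} and ours are, respectively,
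\[
O\Big(dk+\frac d\eta\cdot\frac{\|A-A_k\|_F^2}{\gamma}\Big)\qquad\text{and}\qquad O\Big(dk+\frac{\sqrt d}\eta\cdot\frac{\|A-A_k\|_F^2}{\gamma}+d\log^2d\Big).
\]
Suppose $\gamma=\|A\|_F^2$. At $\eta=1/\sqrt d$ the space falls from $d^{3/2}$ to $d\log^2d$. At $\eta=1/d$ it falls from $d^2$ to $d^{3/2}$.

Individual coefficients are predictions at coordinate vectors. By Chebyshev's inequality each is within $3\eps\|\xg\|/\sqrt d$ of its true value with probability at least $8/9$. The coordinatewise median of $O(\log d)$ independent runs therefore has this $\ell_\infty$ error with probability $1-1/d$.

For the risk, Theorem~4 of \citet{SP21} has the variance factor $(1+\kappa)^2$ and states the bias factor $1+\eps^2\kappa^2$. The derivation of the latter uses $\|Y-I\|_2^2\le\|Y\|_2^2+1$, which does not hold for general $Y$. With the triangle inequality it gives $(1+\eps\kappa)^2$, which is the form to compare with \eqref{eq:sure} and \eqref{eq:avg}. The bounds \eqref{eq:sure} use only $\|T\|_2$, and the gain from sampling is \eqref{eq:avg}.

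\subsection{Using a Linear Sketch}

The error of FD depends on a tail sum of the $\sigma_i^2$, while the cost of sampling depends on a tail sum of the $\sigma_i^4$. To exploit the difference we use the two-sided sketch of \citet{CW09} and \citet{TYUC17}. Draw independent standard Gaussian matrices $\Phi\in\R^{d\times4r}$ and $\Psi\in\R^{16r\times d}$, and maintain $K\Phi$ and $\Psi K$. At the end, let $Q$ be an orthonormal basis of the range of $K\Phi$, and set
\[
\hat K=Q(\Psi Q)^\dagger\Psi K .
\]
This takes $O(dr)$ words, $O(dr)$ time per row, and $O(dr^2)$ time at the end. The whole state is now linear in $K$ and $c$, so examples may also be deleted. Bounds of the following kind are known \citep{HMT11,CNW16,TYUC17}, and we include a proof in our norm.

\begin{lem}\label{lem:two}
Let $K_r=A_r^\top A_r$. With probability at least $1-6e^{-r/8}$, $\nr{K-\hat K}\le C\nr{K-K_r}$.
\end{lem}

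\begin{proof}
Let $Y$ be fixed and let $\Xi$ be standard Gaussian with $m\le16r$ columns. Then $\Ex\|Y\Xi\|_2\le\|Y\|_F+\sqrt m\|Y\|_2$ and $\Ex\|Y\Xi\|_F\le\sqrt m\|Y\|_F$ \citep[Proposition~10.1]{HMT11}. Both norms are $\|Y\|_2$-Lipschitz in $\Xi$. By Gaussian concentration, $\nr{Y\Xi}\le6\sqrt r\,\nr Y$ except with probability $2e^{-r/2}$. Also, a standard Gaussian $m\times m'$ matrix with $m'\le m/4$ has least singular value at least $\sqrt m/4$, except with probability $e^{-m/32}$ \citep[Theorem~II.13]{DS01}. We use each fact twice.

Let $\Pi=I-QQ^\top$, let $V_1\in\R^{d\times r}$ hold the top eigenvectors of $K$, and let $\Phi_1=V_1^\top\Phi$, an $r\times4r$ Gaussian matrix. We have $\Pi K\Phi=0$ and $K_r\Phi\Phi_1^\dagger V_1^\top=K_r$. Hence
\[
\Pi K=\Pi(K-K_r)-\Pi(K-K_r)\Phi\Phi_1^\dagger V_1^\top,
\]
and $\nr{\Pi K}\le C\nr{K-K_r}$. Given $\Phi$, the matrix $\Psi Q$ is Gaussian with $16r$ rows and at most $4r$ columns. So $K-\hat K=\Pi K-Q(\Psi Q)^\dagger\Psi\Pi K$, and $\nr{K-\hat K}\le C\nr{\Pi K}$.
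\end{proof}

\begin{thm}\label{thm:lin}
Let $A\in\R^{n\times d}$, $b\in\R^n$, $\gamma>0$ and $0<\eps\le1$. Suppose that
\[
\ell\ \ge\ D_2=\min_{k\ge0}\Big(k+\frac{\sum_{i>k}\sigma_i^4}{\gamma^2\eps^2}\Big).
\]
Run Algorithm~\ref{alg} with the two-sided sketch and $r=\lceil C(\ell+L^2)\rceil$ for a large enough absolute constant $C$. There is an event $\cG$, of probability at least $1-1/d$ and not depending on $b$, such that \eqref{eq:sure} holds on $\cG$ and \eqref{eq:avg} holds conditionally on $\cG$. The space is $O(d\ell+d\log^2d)$ words and the time is $O(ndr)$.
\end{thm}

\begin{proof}
The minimizing $k$ satisfies $k\le\ell\le r/2$ and $\sum_{i>k}\sigma_i^4\le\ell\eps^2\gamma^2$. Hence $\sigma_{r+1}^4\le2\ell\eps^2\gamma^2/r$, and $\nr{K-K_r}\le\eps\gamma\sqrt{2\ell/r}$. For large $C$, Lemma~\ref{lem:two} shows that $\nr\Delta\le\delta:=\eps\gamma/(2C_1)$ with probability at least $1-1/(2d)$.

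Apply Lemma~\ref{lem:general} for each such $\Phi,\Psi$, and let $\cG$ be the event that both this bound and $\cG_0$ hold. Then $\Pr[\cG]\ge1-1/d\ge1/2$. On $\cG$ we have $\|T\|_2\le\eps\gamma$, and $\Ex[(y^\top Tz)^2\mid\cG]\le2C_1^2\delta^2/d\le\eps^2\gamma^2/d$ for unit $y,z$. Lemma~\ref{lem:conseq} completes the proof.
\end{proof}

Always $D_2\le D_1$, and the gap can be polynomial in $d$. For example, if $\sigma_i^2=\gamma i^{-2/3}$ and $\eps\ge d^{-2/3}$, then $D_1=\Theta(d^{1/3}/\eps)$ and $D_2=O(\eps^{-3/2})$. The coefficient bound in Theorem~\ref{thm:lin} would already follow from Lemma~\ref{lem:two} and the perturbation argument of \citet{SP21}. The new part is the prediction bound, which we now show to be optimal.

\section{\uppercase{Lower Bounds}}

An algorithm here reads the stream once, has free access to a random string, and receives the test point after the stream. It may depend on all parameters of the problem. By scaling we take $\gamma=1$. Both bounds follow the usual pattern of a reduction from the Index problem: the first rows encode random signs, and the last row and the test point select one of them.

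\paragraph{The hard inputs.}
Fix $1\le q\le d/4$, weights $\theta_1\ge\dots\ge\theta_q>0$, and powers of two $m_1,\dots,m_q\in[1,d/4]$. We build a random matrix $Z\in\R^{q\times(d-q)}$ whose row $z_i$ is a unit vector with $m_i$ nonzero entries.

For each value $m$, split the rows with $m_i=m$ into groups of $m$ rows, of which one may be smaller. Give each group its own $m$ columns. This uses at most $q+d/2\le d-q$ columns. By (I2) there is a constant $C_2$ such that a block filled with independent entries $\pm1/\sqrt m$ has norm at most $C_2$ with probability at least $0.99$. Fill the blocks independently, each conditioned on this event, and put zeros elsewhere. Then $\|Z\|_2\le C_2$. Let $C_3=C_2^2+2$.

The stream begins with the rows $\sqrt{\theta_j}\,(e_j,z_j)$ for $j=1,\dots,q$, all with label $0$. \emph{Input $i$} ends with one more row $\sqrt{\theta_q}\,(e_i,0)$, with label $1/\sqrt{\theta_q}$. Zero rows may be added to make $n\ge d$. For $x\in\R^d$, write $x^\flat$ for its last $d-q$ coordinates.

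\begin{lem}\label{lem:hard}
Suppose $\theta_1\le1/(60C_3)$.
\begin{enumerate}
\item[(a)] Every input has rank at most $q+1$, with $\sigma_j^2\le C_3\theta_j$ for $j\le q$ and $\sigma_{q+1}^2\le\theta_q$.
\item[(b)] On input $i$, $\|\xg\|\le1$ and $\|\xg^\flat+\theta_iz_i\|\le\theta_i/20$.
\item[(c)] Let $(i,j)$ be a uniformly random nonzero position of $Z$. If the sign of $Z_{ij}$ can be guessed with probability at least $0.74$ from the answers of an algorithm on input $i$, then the algorithm uses $\Omega(\sum_im_i)$ bits.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first $q$ rows form $\operatorname{diag}(\sqrt{\theta_j})\,[I,Z]$, whose $j$th squared singular value is at most $(1+C_2^2)\theta_j$. The last row raises each eigenvalue of $K$ by at most $\theta_q$.

(b) Here $c=(e_i,0)$, so $\|\xg\|\le1$. The vector $Kc=\theta_i(e_i,z_i)+\theta_q(e_i,0)$ has norm at most $3\theta_i$. Now
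\[
\xg=c-Kc+K(I+K)^{-1}Kc .
\]
The last term has norm at most $3C_3\theta_1\theta_i\le\theta_i/20$, and $(c-Kc)^\flat=-\theta_iz_i$.

(c) Let $\bar m=\sum_im_i$. Conditioning costs at most $\log_2(1/0.99)<0.02$ bits per block, so $Z$ has entropy at least $0.98\,\bar m$. Every guess is a function of the random string and the memory after the first $q$ rows. By Fano's inequality, subadditivity and concavity, the entropy of $Z$ given these two is at most $\bar m\,H_2(0.26)<0.83\,\bar m$, where $H_2$ is the binary entropy. The random string is independent of $Z$, so the memory has entropy at least $0.15\,\bar m$.
\end{proof}

\begin{thm}\label{thm:lb}
Let $0<\eps\le1/60$ and $\bar\sigma_1\ge\dots\ge\bar\sigma_d\ge0$. Define $h_i$ and $D_2$ by \eqref{eq:dims} from the $\bar\sigma_i$, and assume that $D_2$ exceeds a sufficiently large absolute constant. Suppose that on every input with $\sigma_i\le\bar\sigma_i$ for all $i$, and for every $a'$, a one-pass algorithm estimates $\langle a',\xg\rangle$ within $\eps\|a'\|\|\xg\|/\sqrt d$ with probability at least $3/4$. Then it uses $\Omega(dD_2)$ bits.
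\end{thm}

\begin{proof}
Put $\theta_i=\eps h_{i+1}/C_3$ and $w_i=d\theta_i^2/(9\eps^2)\le d/9$. Let $q$ be the number of indices $i\le d/4$ with $w_i\ge1$. For $i\le q$, let $m_i$ be the largest power of two that is at most $w_i$. The $h_i$ are nonincreasing, so $\sum_{i\le d/4}h_{i+1}^2\ge D_2/4-1$. Therefore
\[
\sum_{i\le q}m_i\ \ge\ \sum_{i\le d/4}\Big(\frac{w_i}2-1\Big)\ \ge\ \frac{d\,(D_2/4-1)}{18C_3^2}-\frac d4=\Omega(dD_2),
\]
and in particular $q\ge1$. By Lemma~\ref{lem:hard}(a), the inputs satisfy $\sigma_j\le\bar\sigma_j$ for all $j$.

On input $i$, ask for coordinate $j$ of $\xg^\flat$, and guess that $Z_{ij}$ has the sign opposite to the answer. By Lemma~\ref{lem:hard}(b), at most $m_i/100$ coordinates of $\xg^\flat+\theta_iz_i$ exceed $\theta_i/(2\sqrt{m_i})$ in absolute value. An accurate answer adds an error of at most $\eps/\sqrt d\le\theta_i/(3\sqrt{m_i})$, while $|\theta_iZ_{ij}|=\theta_i/\sqrt{m_i}$. So the guess is right with probability at least $0.99\cdot\frac34>0.74$, and Lemma~\ref{lem:hard}(c) applies.
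\end{proof}

Theorem~\ref{thm:lin} with accuracy $\eps/3$ and $\ell=9D_2$ solves this problem. By Chebyshev's inequality it fails with probability at most $1/9+1/d\le1/4$. The space needed thus lies between $\Omega(dD_2)$ bits and $O(dD_2+d\log^2d)$ words.

\begin{thm}\label{thm:det}
Let $0<\eps\le1/(2400\,C_3)$, $121\le\ell\le d$, and $0\le k\le\ell$. A one-pass algorithm uses $\Omega(d\ell)$ bits if it does either of the following on all inputs that satisfy \eqref{eq:cond}:
\begin{enumerate}
\item[(a)] it has coefficient error at most $\eps$ with probability at least $3/4$;
\item[(b)] it is deterministic and estimates each $\langle a',\xg\rangle$ within $\eps\|a'\|\|\xg\|$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $q=\lfloor\ell/121\rfloor$. Let every $\theta_i$ equal $\theta=40\eps$, and let every $m_i$ equal the largest power of two $m\le d/4$. If $k>q$, then $A=A_k$. Otherwise $k+\|A\|_F^2/\eps\le q+40(2q+1)\le\ell$. In both cases \eqref{eq:cond} holds.

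In case (a), the output is within $\eps$ of $\xg$ with probability at least $3/4$. In case (b), the final memory determines the answers for all unit test points. Choose any vector whose predictions agree with all these answers to within $\eps$. The vector $\xg$ is one such, so the chosen vector is within $2\eps$ of $\xg$.

Either way, with probability at least $3/4$ we obtain $\hat x$ with $\|\hat x^\flat+\theta z_i\|\le\theta/10$. On the support of $z_i$, the signs of $-\hat x^\flat$ then differ from those of $z_i$ in at most $m/100$ places. Lemma~\ref{lem:hard}(c) gives $\Omega(qm)=\Omega(d\ell)$ bits.
\end{proof}

With $k=0$ and $\ell=\min\{1/\eta,d\}$, part (b) shows that a small deterministic prediction error $\eta$ needs $\Omega(\min\{d/\eta,d^2\})$ bits, even when $\gamma\ge\|A\|_F^2$.

\section{\uppercase{Conclusion \& Discussion}}

Sampling the part of the covariance that a low-rank sketch discards spreads the error of ridge regression over all directions. This improves the prediction bound of \citet{SP21} by a factor $\sqrt d$ while keeping their worst-case coefficient bound. For prediction errors of at most $1/(60\sqrt d)$, the parameter $D_2$ determines the space, up to the word size and an additive $d\log^2d$.

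\paragraph{Discussion of limitations.}
The improvement requires the data and the test point to be independent of the random bits. Without independence, Theorem~\ref{thm:fd} still guarantees error $\eps$. The term $d\log^2d$ comes from bounding the spectral norm of the sample, and we do not know whether it is needed. We have not determined the space for prediction errors much larger than $1/\sqrt d$. We have also not analyzed rounding errors, optimized constants, or run experiments.

\end{document}
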